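# How often can the GCV function have a local minimum at zero?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For periodic splines and equally spaced data, Wahba and Wang (1995) argued that the probability $p$ of a local minimum of the GCV function at $0$ is exponentially small in the sample size $n$. We find how large $p$ can be for smoothing splines of fixed order $m$, with normal errors and arbitrary distinct design points. For each fixed variance and regression function in $W_m$, the supremum of $p$ over designs tends to $P(\chi_1^2\le1)=0.6827\ldots$. This ceiling is approached as soon as gaps of smaller order than $n^{-2m/(2m-1)}$ are allowed, while $p\to0$ if the smallest gap is of larger order. We also find the worst-case rate of decay, and the order of the signal-to-noise ratio at which the ceiling fails. The proof uses a sharp inequality for indefinite quadratic forms in normal variables.

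*Keywords:* Smoothing spline; GCV; Unequally spaced data; Quadratic forms

## 1. Introduction

Suppose that we observe

$$y_i=f(t_i)+\varepsilon_i,\qquad 0\le t_1<\dots<t_n\le1, \tag{1}$$

with independent $N(0,\sigma^2)$ errors, $\sigma>0$. The function $f$ lies in the Sobolev space $W_m$, so that $J(f)=\int_0^1(f^{(m)})^2\,dt$ is finite. The smoothing spline minimizes

$$\frac1n\sum_{i=1}^n(y_i-g(t_i))^2+\lambda J(g) \tag{2}$$

over $g\in W_m$. Write $A(\lambda)y$ for its fitted values. Generalized cross validation selects a minimizer $\hat\lambda$ of

$$V(\lambda)=\frac{n\|(I-A(\lambda))y\|^2}{[\operatorname{tr}(I-A(\lambda))]^2}, \tag{3}$$

extended to $[0,\infty]$ by continuity.

In small samples this rule sometimes nearly interpolates the data (Wahba, 1983; Thompson et al., 1989). Wahba and Wang (1995) studied the phenomenon through $p=P(V'(0)>0)$, the probability of a local minimum at $0$. For periodic splines with $t_i=i/n$ they arrived at an exponentially small approximation to $p$, free of $f$ and $\sigma$. (Their derivation applies a normal approximation far into the tail, and we do not use it.) They proposed this case as a guide to the general one. Their simulations also suggested that a local minimum at $0$ and an extremely small $\hat\lambda$ are nearly the same event.

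Later work has explained the variability of such criteria geometrically (Efron, 2001; Kou, 2004), modified GCV (Kim and Gu, 2004; Lukas, 2006), or proved error bounds with the search kept away from interpolation (Jahn and Kirilin, 2025). Crainiceanu and Ruppert (2004) treat the opposite boundary, $\lambda=\infty$, for likelihood criteria. We know of no earlier bound on $p$ for general designs. The purpose of this note is to determine how far the conclusion of Wahba and Wang extends.

In Section 2 we state the main results and prove the upper bounds. Apart from two critical windows, the worst-case value of $p$ has one of three limits: $0$, $P(\chi_1^2\le1)$ or $1$. Which one occurs depends on the smallest gap and the signal-to-noise ratio allowed. Exponential decay holds uniformly only when the gaps are bounded below by a multiple of $1/n$. In Section 3 we construct designs that match the upper bounds. We also show that $p$ stays away from $0$ for Chebyshev points ($m\ge2$) and for uniformly random points ($m=2$). In Section 4 we check that, for fixed $f$ and $\sigma$, extremely small values of $\hat\lambda$ nevertheless disappear. The two events compared by Wahba and Wang can therefore have limiting probabilities $0.68$ and $0$.

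## 2. The largest value of $p$

Fix $m\ge1$, and put $q=2m-1$ and $p_0=P(\chi_1^2\le1)$. Unless stated otherwise, constants are positive and depend only on $m$, and $n$ exceeds such a constant. The values of $c$ and $C$ may change from line to line. The sign $\asymp$ means that the ratio of the two sides lies between two constants.

For $1\le R\le\infty$ and $S\ge0$, let $p_n(R,S)$ be the supremum of $p$ over all designs, functions and variances with

$$\min_i(t_{i+1}-t_i)\ge n^{-1}R^{-1/q},\qquad J(f)\le S\sigma^2n^{2m}. \tag{4}$$

The design $t_i=i/n$ is allowed when $R=1$, and every design is allowed when $R=\infty$. For fixed $f$ and $\sigma$ we can take $S=O(n^{-2m})$.

**Theorem 1.**

(a) *For all $S$, $p_n(\infty,S)\le p_0+CS^{1/3}$. If $J(f)=0$, then $p\le p_0$ for every design and every $n>m$.*

(b) *There is a constant $S_1$ such that*

$$\lim_{n\to\infty}p_n(R_n,S_n)=\begin{cases}0&\text{if }S_n\to0\text{ and }R_n/n\to0,\\ p_0&\text{if }S_n\to0\text{ and }R_n/n\to\infty,\\ 1&\text{if }S_n\ge S_1.\end{cases}$$

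(c) *If $R_n/n\to\infty$, there is a sequence of designs obeying the gap condition in (4) along which $p\to p_0$ for every fixed $f\in W_m$ and $\sigma>0$. It is obtained from $t_i=i/n$ by moving a number of points that may tend to infinity arbitrarily slowly.*

**Theorem 2.** *There are constants $S_0$ and $C_0$ such that, for $0\le S\le S_0$,*

$$-\log p_n(R,S)\asymp\frac{n\log(2R)}{R^2}\qquad\text{if }1\le R\le C_0\sqrt n,$$

$$p_n(R,S)\asymp\sqrt{R/n}\qquad\text{if }C_0\sqrt n\le R\le n.$$

For cubic splines and $S\to0$, the worst case is thus exponentially small when the gaps are at least $c/n$. It is of order $n^{-1/4}$ when they may be a small multiple of $n^{-7/6}$, and it tends to $p_0$ when they may be $o(n^{-4/3})$.

In the proofs we take $\sigma=1$ and measure lengths in units of $1/n$, so that the design lies in $[0,n]$. We call $\int(g^{(m)})^2$, in these units, the energy of $g$. Define the symmetric matrix $\Omega$ by letting $v^{\mathrm T}\Omega v$ be the least energy of a function with values $v$ at the design points. Then $A(\lambda)=(I+\alpha\Omega)^{-1}$, where $\alpha=n^{2m}\lambda$.

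Let $x_1\ge\dots\ge x_{n-m}$ be the positive eigenvalues of $\Omega$. In the notation of Wahba and Wang these are the numbers $1/(n^q\lambda_\nu)$. The coordinates of $y$ along the corresponding orthonormal eigenvectors are $z_\nu=h_\nu+e_\nu$, with independent standard normal $e_\nu$. Under (4), the gaps are at least $R^{-1/q}$ and $\sum x_\nu h_\nu^2\le Sn$. We have

$$V=\frac{n\sum w_\nu^2z_\nu^2}{(\sum w_\nu)^2},\qquad w_\nu=\frac{\alpha x_\nu}{1+\alpha x_\nu}. \tag{5}$$

Put $\bar x=\sum x_\nu^2/\sum x_\nu$ and $\xi_\nu=x_\nu/\bar x$. Differentiation at $0$, as in Thompson et al. (1989), gives

$$p=P(Q<0),\qquad Q=\sum a_\nu z_\nu^2,\qquad a_\nu=\xi_\nu^2(\xi_\nu-1). \tag{6}$$

Note that $\xi_1\ge1$ and

$$\sum\xi_\nu(\xi_\nu-1)=0,\qquad \sum a_\nu=\sum\xi_\nu(\xi_\nu-1)^2\ge0. \tag{7}$$

We therefore need to know how often an indefinite quadratic form can fall below its mean. He et al. (2008) proved the next inequality with $3/100$ in place of the sharp constant $1-p_0=0.3173\ldots$. Székely and Bakirov (2003) solved related extremal problems for nonnegative forms. The analogue for exponential variables follows from the inequality of Grünbaum (1960), but that argument needs a log-concave density, which $\chi_1^2$ lacks. We know of no reference for the statement below. The idea of moving to a contour on which the integrand is real, and comparing with a single summand, was used by Tang (2024) for densities of sums of exponentials.

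**Lemma 1.** *If $b_1,\dots,b_k$ are real and not all zero, then*

$$P\Big(\sum b_j(e_j^2-1)>0\Big)\ge1-p_0.$$

**Proof.** Discard the zero coefficients, and call the sum $T$. Let $B=\sum b_j$, and let $n_+$ and $n_-$ count the positive and negative coefficients. On the upper half plane define

$$F(s)=\sum g(b_js),\qquad g(w)=w+\log(1-w).$$

Then $E\exp(itT/2)=\exp(-F(it)/2)$ for $t>0$. For $0<\theta<\pi$ and real $r$, differentiation in $r$ verifies that

$$g(re^{i\theta})=Y(r)+e^{i\theta}X(r), \tag{8}$$

where

$$Y(r)=\int_0^r\frac{t\,dt}{1-2t\cos\theta+t^2},\qquad X(r)=\int_0^r\frac{t(t-2\cos\theta)\,dt}{1-2t\cos\theta+t^2}.$$

Also $Y(r)\ge\int_0^{|r|}t(1+t)^{-2}dt\ge0$.

We first find the curve on which $F$ is real. The derivative $F'(s)=-\sum b_j^2/(s^{-1}-b_j)$ has negative imaginary part. So for fixed $\tau>0$, $\operatorname{Im}F(\rho+i\tau)$ decreases strictly in $\rho$, from $\tau B+\pi n_-$ to $\tau B-\pi n_+$. It has a unique zero $\rho(\tau)$, smooth in $\tau$, for $0<\tau<\tau^*$. Here $\tau^*$ is $\pi n_+/B$, $\pi n_-/|B|$ or $\infty$, according as $B$ is positive, negative or zero. Put $s(\tau)=\rho(\tau)+i\tau$.

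Since $F(s)=-\frac12s^2\sum b_j^2+O(|s|^3)$, we have $\rho(\tau)/\tau\to0$ as $\tau\to0$. If $B>0$, then $\operatorname{Im}F(\rho+i\tau^*)>0$ for every $\rho$, so $\rho(\tau)\to+\infty$ as $\tau\to\tau^*$. Similarly $\rho(\tau)\to-\infty$ if $B<0$. In all three cases $|s(\tau)|\to\infty$, and eventually $B\rho(\tau)\ge0$.

Let $u=F(s(\tau))$. Taking imaginary parts in $s'=u'/F'(s)$ shows that $u'>0$. With $\theta=\arg s(\tau)$ and $r_j=b_j|s(\tau)|$, (8) gives

$$\sum X(r_j)=0,\qquad u=\sum Y(r_j). \tag{9}$$

Hence $u$ increases from $0$ to $\infty$. We may write $\theta=\theta(u)$, with $\theta(0+)=\pi/2$.

The inversion formula of Gil-Pelaez (1951) reads

$$P(T>0)=\frac12+\frac1\pi\int\operatorname{Im}\Big(e^{-F(s)/2}\frac{ds}{s}\Big),$$

with the integral along the positive imaginary axis. By Cauchy's theorem we move it to our curve, joining the two paths by circular arcs centered at $0$. The small arc contributes $o(1)$, because its angle tends to $0$. On the large arc $B\operatorname{Re}s\ge0$, so $|e^{-F(s)/2}|\le\prod|1-b_js|^{-1/2}\to0$. Thus

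$$P(T>0)=\frac12+\frac1\pi\int_0^\infty e^{-u/2}\,d\theta(u)=\frac1{2\pi}\int_0^\infty\theta(u)e^{-u/2}\,du. \tag{10}$$

Let $\theta_1(u)$ be the angle belonging to $T=e_1^2-1$. For that curve $\cot\theta_1=1/\tau-\cot\tau$, $0<\tau<\pi$, so $\theta_1$ decreases from $\pi/2$ to $0$. By (10), it suffices to prove $\theta(u)\ge\theta_1(u)$.

This is clear if $\theta(u)\ge\pi/2$. Otherwise choose $u_1$ with $\theta_1(u_1)=\theta(u)$. By (9) for the single summand, there is an $r_0>0$ with $X(r_0)=0$ and $Y(r_0)=u_1$. Since $\cos\theta>0$, the function $X$ is negative on $(-\infty,0)$, decreases on $(0,2\cos\theta)$, and increases afterwards. So $X(r)<0$ for every nonzero $r<r_0$.

The first equation in (9) now forces some $r_j\ge r_0$, and the second gives $u\ge Y(r_0)=u_1$. Therefore $\theta_1(u)\le\theta_1(u_1)=\theta(u)$. □

The next lemma holds for every penalized least-squares problem whose GCV function has the form (5), with no restriction on $n$. Put $\eta_\nu=\min(\xi_\nu,2)^{1/2}$ and

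$$H=\sum\xi_\nu h_\nu^2,\qquad W=\sum\xi_\nu(\xi_\nu-1)(\eta_\nu-1).$$

Every term of $W$ is nonnegative. Let $k_+$ be the number of positive $a_\nu$ and $B_+$ their sum. Let $B_-$ be the sum of $|a_\nu|$ over the negative ones.

**Lemma 2.**

(i) $p\le p_0+3H^{1/3}$.

(ii) *If $H\le W$, $r>1$ and $r\ge\xi_1$, then $p\le\exp\{-W\log r/(9r^2)\}$.*

(iii) *If $H\le W$ and $W>0$, then $p\le C\min\{W^{-1/4},(\xi_1/W)^{1/2}\}$.*

(iv) *If $k_+\ge1$, then $p\ge(1-p_0)e^{-H/2}(p_0^2B_-/B_+)^{k_+/2}$.*

**Proof.** (i) If $H=0$, use (7) and Lemma 1. Otherwise we may suppose $\tau=H^{1/3}<1$. Let $\sum'$ run over $\xi_\nu\le\tau$ and $\sum''$ over the other indices. Put $D=\sum'\xi_\nu(1-\xi_\nu)$. By (7),

$$\sum\nolimits''a_\nu=\sum\nolimits''\xi_\nu(\xi_\nu-1)^2+D\ge D.$$

So $Q<0$ implies that $\sum''a_\nu(z_\nu^2-1)<0$ or $\sum'|a_\nu|z_\nu^2>D$.

By Lemma 1, the first event has probability at most $p_0$ when the means are zero. Restoring the means changes the law in total variation by at most $(\sum''h_\nu^2)^{1/2}\le(H/\tau)^{1/2}=\tau$. The second event is empty if $D=0$. Otherwise it has probability at most $2\tau$, because

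$$E\sum\nolimits'|a_\nu|z_\nu^2=\sum\nolimits'\xi_\nu(1-\xi_\nu)(\xi_\nu+\xi_\nu h_\nu^2)\le D(\tau+H).$$

(ii) Put $s=\log r/(3r^2)<1/2$ and $\zeta_\nu=s\eta_\nu\xi_\nu(\xi_\nu-1)$. Then $\zeta_\nu$ lies between $0$ and $\frac12\log\xi_\nu$. For $\xi_\nu<1$ this follows from $|\zeta_\nu|\le s(1-\xi_\nu)$. For $\xi_\nu>1$ it follows because $\log\xi/(\xi(\xi-1))$ decreases and $\sqrt2/3<1/2$. Hence

$$e^{\zeta_\nu}\le1+\zeta_\nu e^{\zeta_\nu}\le1+\zeta_\nu\xi_\nu^{1/2}\le1+sa_\nu.$$

By (7), $\sum\log(1+sa_\nu)\ge\sum\zeta_\nu=sW$. When $a_\nu<0$ we have $|a_\nu|\le\xi_\nu/4$ and $1+sa_\nu\ge3/4$. Thus

$$p\le Ee^{-sQ/2}=\prod(1+sa_\nu)^{-1/2}\exp\Big\{-\frac{sa_\nu h_\nu^2}{2(1+sa_\nu)}\Big\}\le e^{-sW/2+sH/6}\le e^{-sW/3}.$$

(iii) We may suppose $W\ge36$. If $\xi_1\le\sqrt W/3$, then (ii) with $r=\sqrt W/3$ gives $p\le3/\sqrt W$, which suffices.

Otherwise $\xi_1>2$, and $Q\ge\frac12\xi_1^3z_1^2+Q'$, where $Q'=\sum_{\xi_\nu\le2}a_\nu z_\nu^2$ is independent of $z_1$. By (7),

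$$\sum_{\xi_\nu\le2}a_\nu=\sum_{\xi_\nu\le2}\xi_\nu(\xi_\nu-1)^2-\sum_{\xi_\nu>2}\xi_\nu(\xi_\nu-1),$$

and each sum on the right lies in $[0,3W]$. It follows that $|EQ'|\le3W+2H$ and $\operatorname{Var}Q'\le48W+32H$. Hence $E|Q'|\le7W$. Since $P(|z_1|<u)\le u$, we get $p\le(14W/\xi_1^3)^{1/2}$. Both bounds now follow from $\xi_1^2>W/9$.

(iv) Put $u=(B_-/B_+)^{1/2}$, which lies in $(0,1]$ by (7). We have $Q<0$ if $|z_\nu|<u$ whenever $a_\nu>0$, and also $\sum_{a_\nu<0}|a_\nu|z_\nu^2\ge B_-$.

The last event has probability at least $1-p_0$ by Lemma 1, since $z_\nu^2$ is stochastically at least as large as $e_\nu^2$. By symmetry of the interval and concavity of $u\mapsto P(|e_\nu|<u)$,

$$P(|z_\nu|<u)\ge e^{-h_\nu^2/2}P(|e_\nu|<u)\ge e^{-h_\nu^2/2}p_0u.$$

Multiply these bounds and use $\sum_{a_\nu>0}h_\nu^2\le H$. □

We now return to splines, using the classical bracketing method for eigenvalues. A *block* is a set of consecutive design points, and its *length* is the length of the interval it spans. Each block has its own matrix $\Omega_j$, defined by the energy on that interval. For disjoint blocks, dropping the rest of the integral gives

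$$\Omega\ge\bigoplus_j\Omega_j, \tag{11}$$

where the right side is padded with zeros.

A block of $b>m$ points and length $\ell$ has $b-m$ eigenvalues that are at least

$$1/(b\ell^q). \tag{12}$$

Indeed, let $g$ interpolate $v$ on the block with energy $\mathcal E$. By Cauchy–Schwarz, $g$ differs there from its Taylor polynomial of degree $m-1$ by at most $(\ell^q\mathcal E)^{1/2}$. So $\|v\|^2\le b\ell^q\mathcal E$ whenever $v$ is orthogonal to the polynomials of degree less than $m$.

Let $d_i$ be the distance from the $i$th design point to its nearest neighbor. Let $N(x)$ count the eigenvalues of $\Omega$ in $[0,x]$.

**Lemma 3.** *For every design and every $x>0$:*

(i) $\Omega\le C\operatorname{diag}(d_i^{-q})$.

(ii) *$N(x)\le mn/b+b+bn(bx)^{1/q}$ for every integer $b>m$.*

(iii) *If $N(x)\ge n/2$, then $N(x/8)\ge c_1n$, where $c_1$ is a constant.*

**Proof.** (i) Interpolate with rescaled copies of one smooth bump, the $i$th supported within distance $d_i/2$ of the $i$th point. The supports do not overlap.

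(ii) Form $\lfloor n/b\rfloor$ disjoint blocks of $b$ points. Call a block long if its length is at least $(bx)^{-1/q}$, and let $L$ be the number of long blocks. By (11) and (12), each other block supplies $b-m$ eigenvalues above $x$. Hence

$$N(x)\le mn/b+b+bL. \tag{13}$$

The lengths sum to at most $n$, so $L\le n(bx)^{1/q}$.

(iii) With $b=4m$, (13) gives $L\ge n/(16m)-1$. Collect the long blocks, in order, into groups of $j+2$. For each group take a function that rises smoothly from $0$ to $1$ across the first block, stays at $1$, and falls to $0$ across the last. Its energy is at most $Cbx$, and its squared values at the design points sum to at least $jb$.

Choose the constant $j\ge8C$. The supports are disjoint, so $v^{\mathrm T}\Omega v\le(x/8)\|v\|^2$ on a space of dimension $\lfloor L/(j+2)\rfloor\ge c_1n$. □

**Proof of the upper bounds in Theorems 1 and 2.** Since $\bar x\ge n^{-1}\sum x_\nu$, we have $N(2\bar x)\ge n/2$. So $N(\bar x/4)\ge c_1n$. By Lemma 3(ii), there is a constant $c_2$ with $N(c_2)\le c_1n/2$. Thus, for every design,

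$$\text{at least }c_1n/2\text{ eigenvalues lie in }(c_2,\bar x/4]. \tag{14}$$

Together with (4) and Lemma 3(i), this yields

$$c\le\bar x\le x_1\le C_1R,\qquad W\ge cn/\bar x,\qquad H\le Sn/\bar x\le CSW. \tag{15}$$

Choose $S_0$ so that $H\le W$ for $S\le S_0$, and suppose $S\le S_0$.

If $W$ exceeds a suitable constant, Lemma 2(iii) gives $p\le p_0$. Otherwise $H\le CS$, and Lemma 2(i) gives $p\le p_0+CS^{1/3}$. Enlarging $C$ covers $S>S_0$. If $J(f)=0$, then $H=0$ and Lemma 2(i) applies for every $n>m$. This proves Theorem 1(a).

Lemma 2(iii) and (15) also give $p\le C\sqrt{R/n}$. This proves the first case of Theorem 1(b), and the upper bound in the second part of Theorem 2.

Finally take $r=eC_1R/\bar x$ in Lemma 2(ii). Since $x\log(eC_1R/x)$ increases on $(0,C_1R]$,

$$-\log p\ge\frac{cn}{R^2}\,\bar x\log\frac{eC_1R}{\bar x}\ge\frac{cn\log(2R)}{R^2}.\qquad\square$$

## 3. Examples

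Call a block of $m+1$ equally spaced points a *cluster*. If its spacing is $\delta$, its own matrix is $\delta^{-q}\Omega_0$, where $\Omega_0$ is a fixed matrix of rank one. Let $\gamma$ be the positive eigenvalue of $\Omega_0$.

**Lemma 4.** *Suppose a cluster with spacing $\delta$ is at distance at least $d\ge\delta$ from all other design points. Then its diagonal block in the bound of Lemma 3(i) may be replaced by*

$$\delta^{-q}\{\Omega_0+C(\delta/d)I\}.$$

*This may be done for any number of disjoint clusters at once.*

**Proof.** Take the least-energy interpolant of values $v$ on the cluster. Continue it on each side by its Taylor polynomial of degree $m-1$. By scaling, its $j$th derivative at the ends of the cluster is at most $C\|v\|\delta^{-j}$ in absolute value, for $j<m$. So within distance $d$, the $j$th derivative of either continuation is bounded by $C\|v\|(d/\delta)^{m-1}d^{-j}$.

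Multiply by a smooth cutoff on the scale $d$ that equals $1$ on the cluster and vanishes beyond distance $d/2$. By Leibniz' rule the added energy is at most

$$C\|v\|^2(d/\delta)^{2m-2}d^{-q}=C\|v\|^2\delta^{-q}(\delta/d).$$

The support does not overlap those used for the other points or clusters. □

**Completion of the proof of Theorem 1.** Suppose $R_n/n\to\infty$, and define $\delta$ by $\delta^{-q}=\min(R_n,n^2)$. Fix an integer $k\ge1$ and $0<\omega<1$. Start with the design $1,2,\dots,n$, and move its last $(k+1)m$ points so that each of $1,\dots,k+1$ becomes the left end of a cluster. Give the first cluster spacing $\delta$ and the other $k$ spacing $\delta\omega^{-1/q}$. For large $n$ the gap condition holds, and Lemma 4 applies with $d=1/2$.

Subtract from $\Omega$ the direct sum of the $k+1$ cluster matrices. The difference is nonnegative definite by (11). Its trace is $O(k\delta^{1-q}+n)=o(\delta^{-q})$ by Lemma 4. By monotonicity of ordered eigenvalues,

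$$\frac{\delta^q}{\gamma}(x_1,x_2,\dots)\longrightarrow(1,\underbrace{\omega,\dots,\omega}_{k},0,0,\dots)\quad\text{in }\ell^1.$$

Hence $\delta^q\bar x/\gamma\to\mu=(1+k\omega^2)/(1+k\omega)$.

Uniformly over signals with $S\le1$, we have $H\le n/\bar x\to0$. Thus $h_1,\dots,h_{k+1}\to0$. The sum of the remaining terms of $Q$ has expected absolute value at most $\sum_{\nu>k+1}\xi_\nu+H\to0$. Since $1-\mu=k\omega(\mu-\omega)>0$, $Q$ converges in law to a positive multiple of

$$e_1^2-\frac{\omega}{k}\sum_{\nu=2}^{k+1}e_\nu^2.$$

Therefore, uniformly over these signals,

$$p\longrightarrow P(F_{1,k}<\omega), \tag{16}$$

where $F_{1,k}$ has the $F$ distribution with $1$ and $k$ degrees of freedom. Now let $k\to\infty$ sufficiently slowly with $n$, and put $\omega=1-1/k$. This proves (c). With (a), it also proves the second case of (b).

For the third case use the design $1,\dots,n$, for which $c\le\bar x\le x_1\le C$. Choose an eigenvalue $x_\nu$ as in (14). Let $f$ be the least-energy interpolant of a multiple of its eigenvector, with $x_\nu h_\nu^2=S_1n$. Then $h_\nu^2\ge cS_1n$ and

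$$Q\le C\sum_je_j^2-c(h_\nu+e_\nu)^2.$$

If $S_1$ is large enough, this is negative with probability tending to $1$. □

Table 1 shows how few points need to be moved.

**Table 1.** Supremum over $\omega<1$ of the limit (16), for cubic splines

| $k$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Points moved | 4 | 6 | 8 | 12 | 22 | $\infty$ |
| $P(F_{1,k}<1)$ | 0.500 | 0.577 | 0.609 | 0.637 | 0.659 | 0.683 |

**Completion of the proof of Theorem 2.** Take $f=0$. Let $M\ge\max(5m,5^q)$ be a constant to be chosen, and suppose first that $2M\le R\le n$. Put

$$k=\lceil Mn/R^2\rceil,\qquad \beta=kR^2/(Mn).$$

Either $\beta\le2$ or $k=1$. In both cases $1\le\beta\le R/M$, and so $kR\le n$. We use three groups of points:

1. In $[0,n/5]$, place $k$ clusters with spacing $R^{-1/q}$ and left ends $jn/(5k)$, $0\le j<k$.
2. In $[2n/5,3n/5]$, place $n_1=\lceil n/(2\beta)\rceil$ points with spacing $\beta^{-1/q}/5$.
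3. In $[4n/5,n]$, place the remaining points with spacing $1/5$.

The first group has at most $n/5$ points, and its clusters are at least $R/10$ apart. All gaps are at least $R^{-1/q}$, and $n_1\ge m+1$.

By Lemma 4, $\Omega$ is bounded above by the sum of two matrices. One has rank $k$ and positive eigenvalues $\gamma R$. The other is diagonal, with entries at most $C\beta$ on the second group and at most $C$ elsewhere. Hence

$$x_1\le CR,\qquad x_{k+1}\le C\beta,\qquad \sum x_\nu\le Cn.$$

Next apply (11) to the clusters and to disjoint blocks of $m+1$ points in the second group. This gives

$$x_k\ge\gamma R,\qquad x_{k+j}\ge\gamma\beta\quad\text{for }1\le j\le\lfloor n_1/(m+1)\rfloor.$$

It follows that $\bar x\ge cM\beta$. None of these constants depends on $M$, so we can fix $M$ to ensure $\bar x\ge2x_{k+1}$. Then $1\le k_+\le k$, and

$$\bar x^3B_+\le CkR^3=CMn\beta R,\qquad \bar x^3B_-\ge c(n/\beta)\beta^2\bar x\ge cMn\beta^2.$$

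Lemma 2(iv) gives

$$p\ge(1-p_0)(c\beta/R)^{k/2}. \tag{17}$$

Put $C_0=\sqrt M$. If $R\ge C_0\sqrt n$, then $k=1$ and $\beta/R=R/(Mn)$, so $p\ge c\sqrt{R/n}$. If $2M\le R\le C_0\sqrt n$, then $1\le k\le2Mn/R^2$, so $-\log p\le Cn\log(2R)/R^2$.

For $R<2M$ use the design $1,\dots,n$. By (14) and (15), $B_-\ge cn$ and $B_+\le Cn$. Lemma 2(iv) then gives $p\ge e^{-Cn}$. □

These designs were built for the purpose, but $p$ also fails to vanish for two familiar ones.

**Theorem 3.** *Fix $f\in W_m$ and $\sigma>0$. Then $\liminf p>0$ in each of the following cases:*

(a) *$m\ge2$, and the $t_i=\sin^2\{(2i-1)\pi/(4n)\}$ are the Chebyshev points.*

(b) *$m=2$, the $t_i$ are an ordered uniform sample independent of the errors, and $p$ is the unconditional probability.*

**Proof.** Suppose there are numbers $s_n$ such that

$$\sum x_\nu=O(s_n),\qquad 1/x_j=O(1/s_n)\ \text{ for each fixed }j. \tag{18}$$

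Then $\bar x$ is of exact order $s_n$, so $k_+$ and $B_+$ are bounded. For a large fixed $j$ we have $x_j\le\sum x_\nu/j\le\bar x/2$, so $B_-\ge\xi_j^2/2$ is bounded away from $0$. Also $H\to0$ by (15). Lemma 2(iv) gives $\liminf p>0$.

If (18) holds with $O_p$ in place of $O$, the same argument applies on a set of designs of probability at least $1/2$. It remains to verify (18).

(a) In our units the $i$th gap is $n\sin(i\pi/n)\sin(\pi/(2n))\asymp\min(i,n-i)/n$. Since $q\ge3$, Lemma 3(i) gives $\sum x_\nu\le Cn^q$. For fixed $j$, the first $j$ disjoint blocks of $m+1$ points have lengths $O(1/n)$. So (11) and (12) give (18) with $s_n=n^q$.

(b) Let $\delta_i$ be the $i$th gap. For cubic splines $\Omega=UG^{-1}U^{\mathrm T}$ (Green and Silverman, 1994, Section 2.1). For $2\le i\le n-1$, the column $U_i$ has entries $1/\delta_{i-1}$, $-1/\delta_{i-1}-1/\delta_i$ and $1/\delta_i$ in rows $i-1$, $i$ and $i+1$, and zeros elsewhere. The matrix $G$ is symmetric and tridiagonal, with $G_{ii}=(\delta_{i-1}+\delta_i)/3$ and $G_{i,i+1}=\delta_i/6$. By diagonal dominance, $\Omega$ lies between $2$ and $6$ times

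$$\sum_iU_iU_i^{\mathrm T}/(\delta_{i-1}+\delta_i).$$

Up to a common factor tending to $1$ in probability, the gaps are independent standard exponential variables $E_i$. With probability tending to $1$, the trace of the $i$th term is therefore comparable, for every $i$, to

$$Z_i=\{\min(E_{i-1},E_i)^2\max(E_{i-1},E_i)\}^{-1}.$$

For $x\ge1$,

$$cx^{-1/2}\le P(E_1<x^{-1/2},\,E_2<1)\le P(Z_i>x)\le2P(E_1^2E_2<1/x)\le2\sqrt\pi\,x^{-1/2}.$$

The upper bound and truncation at a large multiple of $n^2$ give $\sum Z_i=O_p(n^2)$. The columns $U_2,U_5,\dots$ are orthogonal, and $Z_2,Z_5,\dots$ are independent. By the lower bound, the reciprocal of the $j$th largest of these variables is $O_p(n^{-2})$. This proves the $O_p$ version of (18) with $s_n=n^2$. □

## 4. Local and global minima

Wahba and Wang recognized the extremely small values of $\hat\lambda$ by the collapse of the variance estimate

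$$\hat\sigma^2=\|(I-A(\hat\lambda))y\|^2/\operatorname{tr}(I-A(\hat\lambda)),$$

which we take to be $0$ when $\hat\lambda=0$. Consistency results for GCV go back to Li (1985, 1986). We include a short argument that covers our designs.

**Proposition 1.** *If $S_n\to0$, then $P(\hat\sigma^2<\sigma^2/5)\to0$, uniformly over all designs and all $f,\sigma$ with $J(f)\le S_n\sigma^2n^{2m}$.*

**Proof.** Take $\sigma=1$. Put $\bar w=n^{-1}\sum w_\nu$ and $v_\nu=w_\nu/\bar w$, with $v_\nu=0$ for $n-m<\nu\le n$. The $v_\nu$ are nonincreasing and sum to $n$, and $V=n^{-1}\sum v_\nu^2z_\nu^2$.

Fix $0<\epsilon<1$. By stochastic ordering and the strong law, there is a $j_0$ such that, for large $n$, with probability at least $1-\epsilon$,

$$z_1^2\ge n^{-1/4},\qquad z_1^2+\dots+z_j^2\ge(1-\epsilon)j\quad(j_0\le j\le n-m).$$

On this event $V\ge n^{1/4}$ whenever $v_1\ge n^{3/4}$. When $v_1<n^{3/4}$, summation by parts gives

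$$V\ge\frac{1-\epsilon}{n}\sum_{\nu>j_0}v_\nu^2\ge(1-\epsilon)\Big\{1-2j_0n^{-1/4}+\frac1n\sum_{j_0<\nu\le n}(v_\nu-1)^2\Big\}. \tag{19}$$

Hence $\inf V\ge1-o_p(1)$.

Suppose $0<\bar w\le1/4$, and define $x$ by $\alpha x/(1+\alpha x)=2\bar w$. Then $N(x)\ge n/2$ and $\alpha x\le4\bar w$. By Lemma 3(iii), at least $c_1n$ of the $v_\nu$ are at most $1/2$. By (19) and continuity at $0$, the infimum of $V$ over $\bar w\le1/4$ is at least $1+c_1/4-o_p(1)$.

On the other hand, choose $\alpha\to\infty$ with $\alpha S_n\to0$. Then $\bar w\to1$ by Lemma 3(ii), and $\sum w_\nu^2h_\nu^2\le\alpha S_nn=o(n)$. At this $\alpha$ we have $V\le1+o_p(1)$.

So with probability tending to $1$, the minimizer has $\bar w>1/4$ and $\hat\sigma^2=\bar wV>1/5$. □

For the designs of Theorem 1(c) and any fixed $f$ and $\sigma$, the GCV function therefore has a local minimum at $0$ in about 68% of large samples, although the probability that this minimum is global tends to $0$. We have not determined the limits of $p_n(R_n,S_n)$ in the critical windows, where $R_n$ is of order $n$ or $S_n$ is of order $1$ and below $S_1$.

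## References

Crainiceanu, C.M. and D. Ruppert (2004), Likelihood ratio tests in linear mixed models with one variance component, *J. Roy. Statist. Soc. Ser. B* **66**, 165–185.

Efron, B. (2001), Selection criteria for scatterplot smoothers, *Ann. Statist.* **29**, 470–504.

Gil-Pelaez, J. (1951), Note on the inversion theorem, *Biometrika* **38**, 481–482.

Green, P.J. and B.W. Silverman (1994), *Nonparametric Regression and Generalized Linear Models* (Chapman and Hall, London).

Grünbaum, B. (1960), Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* **10**, 1257–1261.

He, S., Z.-Q. Luo, J. Nie and S. Zhang (2008), Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization, *SIAM J. Optim.* **19**, 503–523.

Jahn, T. and M. Kirilin (2025), Convergence of generalized cross-validation with applications to ill-posed integral equations, arXiv:2506.14558.

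Kim, Y.-J. and C. Gu (2004), Smoothing spline Gaussian regression: more scalable computation via efficient approximation, *J. Roy. Statist. Soc. Ser. B* **66**, 337–356.

Kou, S.C. (2004), From finite sample to asymptotics: a geometric bridge for selection criteria in spline regression, *Ann. Statist.* **32**, 2444–2468.

Li, K.-C. (1985), From Stein's unbiased risk estimates to the method of generalized cross validation, *Ann. Statist.* **13**, 1352–1377.

Li, K.-C. (1986), Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, *Ann. Statist.* **14**, 1101–1112.

Lukas, M.A. (2006), Robust generalized cross-validation for choosing the regularization parameter, *Inverse Problems* **22**, 1883–1902.

Székely, G.J. and N.K. Bakirov (2003), Extremal probabilities for Gaussian quadratic forms, *Probab. Theory Related Fields* **126**, 184–202.

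Tang, C. (2024), Simplex slicing: an asymptotically-sharp lower bound, *Adv. Math.* **451**.

Thompson, A.M., J.W. Kay and D.M. Titterington (1989), A cautionary note about crossvalidatory choice, *J. Statist. Comput. Simulation* **33**, 199–216.

Wahba, G. (1983), Bayesian "confidence intervals" for the cross-validated smoothing spline, *J. Roy. Statist. Soc. Ser. B* **45**, 133–150.

Wahba, G. and Y. Wang (1995), Behavior near zero of the distribution of GCV smoothing parameter estimates, *Statist. Probab. Lett.* **25**, 105–111.
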